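# THE RETURN VECTORS OF A CONTINUOUSLY DISCOUNTED MARKOV DECISION MODEL: PURIFICATION AND CHATTERING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a controlled jump process with a countable state space $\mathbf S$ and a countable action space $\mathbf A$. While the process is at $i$ and the action $a$ is in force, reward accrues at rate $r(i,a)$ and jumps to $j\ne i$ occur at rate $q(j\mid i,a)$. We adopt the hypotheses of Kakumanu [11].

ASSUMPTION 1. $q(j\mid i,a)\ge0$ for $j\neq i$, and $\sum_jq(j\mid i,a)=0$.

ASSUMPTION 2. $|q(i\mid i,a)|\le M$ for some positive $M<\infty$, and $r$ is bounded.

A *policy* $\sigma$ assigns to each state $i$ and time $t$ a distribution $\sigma(\cdot\mid i,t)$ on $\mathbf A$, measurably in $t$. Rates and rewards are averaged over this distribution. Thus all our policies are Markov. A policy is *deterministic* if these distributions are point masses, and *piecewise constant* if it changes only finitely often in each bounded time interval. Let $f_{ij}(s,t,\sigma)$ be the transition probabilities and let $\alpha>0$. The *return vector* $\Psi(\sigma)$ has coordinates

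$$\Psi(i,\sigma)=\int_0^\infty e^{-\alpha t}\sum_{j,a}f_{ij}(0,t,\sigma)\,\sigma(a\mid j,t)\,r(j,a)\,dt,\qquad i\in\mathbf S. \tag{1.1}$$

The return from an initial distribution $\gamma$ is $\gamma\Psi(\sigma)$.

The policies of [11] are deterministic but otherwise only measurable, and that paper identifies the supremum of their return vectors. We ask about the rest of the range of $\Psi$. Does randomization add any vectors to it? Would piecewise constant policies already produce all of it? These questions arise when one rule has to serve several initial states and the criterion is not monotone, for instance when two groups must receive equal returns.

The elimination of randomization goes back to Dvoretzky, Wald and Wolfowitz [5]. Feinberg and Piunovskiy [9] carry it out for atomless models in discrete time. In continuous time, Feinberg [7] replaces randomization by switching according to the time since the last jump, and Feinberg, Mandava and Shiryaev [8] reduce general policies to randomized Markov ones. In [7], [8] and [9] the new policy is built for one initial distribution. Dadashi et al. [3] describe the return vectors of stationary policies in discrete time. Miller [12] shows that finite models with a finite horizon have piecewise constant optimal policies.

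In control theory our first question is a bang-bang problem for a bilinear system, and such problems can have a negative answer (Sussmann [14]). The closest positive result is the theorem of Bressan and Piccoli [2] on concave differential inclusions in $\mathbb R^n$. When $\mathbf S$ and $\mathbf A$ are finite, the return from time $t$ onward solves an inclusion whose values are boxes with concave lower ends and convex upper ends. That special case of Theorem 2.4 below should be credited to their theory. Optimal controls with infinitely many switches in finite time were discovered by Fuller [10], and they occur in bilinear quantum systems [13]. We know of no earlier example in a finite discounted Markov decision model.

We prove the following under Assumptions 1 and 2.

(i) Given a policy and finitely many initial distributions, one deterministic policy has exactly the same return from each of them (Theorem 2.4). This remains true for Borel state and action spaces (Theorem 4.3).

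(ii) The whole return vector can be reproduced if each state is accessible from only finitely many states (Corollary 2.5). No weaker condition on the transition graph suffices (Theorem 4.1). The return vectors for two reward functions cannot always be reproduced together, even with four states (Theorem 4.2).

(iii) Piecewise constant policies do not suffice, even in finite models. There is a finite model with states $z,z'$ such that every policy maximizing $\Psi(z,\sigma)-\Psi(z',\sigma)$ switches infinitely often before time $1$ (Theorem 3.4). By contrast, in a finite model every combination of coordinates with nonnegative weights is maximized by a stationary policy [11].

Throughout, $j$ is *accessible* from $i$ if $j=i$ or some chain of jumps, each with positive rate under some action, leads from $i$ to $j$. It is accessible from $\gamma$ if it is accessible from a state charged by $\gamma$. We put $E=[0,\infty)\times\mathbf S$ and write $\|\cdot\|$ for the supremum norm. All functions are measurable.

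**2. Existence of equivalent deterministic policies.** We first show that small changes of a policy can be parametrized so that their effect on the return is exactly linear.

Regard the averaged reward $r_\sigma$ as a function on $E$, and the averaged generator $Q_\sigma$ as an operator on bounded functions on $E$. For such a function $h$ put

$$G_\sigma h(t,i)=\int_t^\infty e^{-\alpha(s-t)}\sum_jf_{ij}(t,s,\sigma)h(s,j)\,ds,\qquad Rh(t,i)=\int_t^\infty e^{-(\alpha+M)(s-t)}h(s,i)\,ds.$$

Then $\|G_\sigma h\|\le\|h\|/\alpha$. The matrix $M+Q_\sigma$ is nonnegative with row sums $M$. Conditioning on the first event of a uniformizing Poisson process of rate $M$ shows that $G_\sigma h$ solves

$$V=R\{h+(M+Q_\sigma)V\}. \tag{2.1}$$

It is the only bounded solution, since the right side is a contraction in $V$. Let $V_\sigma=G_\sigma r_\sigma$, so that $\Psi(\sigma)=V_\sigma(0,\cdot)$. The next lemma is a form of the usual policy comparison identity; compare the proof of Lemma 3.2 in [11].

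LEMMA 2.1. *Let $\sigma,\sigma'$ be policies. A bounded function $V$ equals $V_{\sigma'}$ if and only if*

$$V=V_\sigma+G_\sigma\{r_{\sigma'}-r_\sigma+(Q_{\sigma'}-Q_\sigma)V\}.$$

PROOF. The right side is $G_\sigma\{r_{\sigma'}+(Q_{\sigma'}-Q_\sigma)V\}$. By (2.1) it equals $V$ exactly when $V=R\{r_{\sigma'}+(M+Q_{\sigma'})V\}$. □

LEMMA 2.2. *For every policy $\sigma$ there are deterministic policies $\pi_0,\pi_1$ and a function $\lambda_0:E\to[0,1]$ such that $\sigma'=(1-\lambda_0)\pi_0+\lambda_0\pi_1$ satisfies $V_{\sigma'}=V_\sigma$.*

PROOF. Fix $(t,i)$ and consider the function

$$a\mapsto r(i,a)+\sum_jq(j\mid i,a)V_\sigma(t,j)$$

and its mean under $\sigma(\cdot\mid i,t)$. Enumerate $\mathbf A$. Let $\pi_0$ take the first action at which the function is at most its mean, and $\pi_1$ the first at which it is at least its mean. Let $\lambda_0(t,i)$ be the least weight for which the mixture of these two values equals the mean. These choices are measurable, and $r_{\sigma'}+Q_{\sigma'}V_\sigma=r_\sigma+Q_\sigma V_\sigma$. Apply Lemma 2.1 with $V=V_\sigma$. □

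Fix $\pi_0,\pi_1$, and identify each $\lambda:E\to[0,1]$ with the policy $(1-\lambda)\pi_0+\lambda\pi_1$. Put

$$D=Q_{\pi_1}-Q_{\pi_0},\qquad g_\lambda=r_{\pi_1}-r_{\pi_0}+DV_\lambda .$$

The operator $D$ has norm at most $2M$, so the functions $g_\lambda$ are uniformly bounded. Lemma 2.1 gives

$$V_{\lambda'}-V_\lambda=G_\lambda\{(\lambda'-\lambda)g_{\lambda'}\}. \tag{2.2}$$

The following lemma solves (2.2) for $\lambda'$. It is a time-dependent relative of the line theorem of [3].

LEMMA 2.3. *Let $\delta>0$, and suppose that $\delta\le\lambda\le1-\delta$ and $|g_\lambda|\ge\delta$ on a set $B\subset E$. Let $h$ vanish off $B$ and satisfy $\|h\|\le\varepsilon:=\min\{\delta^2/2,\ \alpha\delta/(4M)\}$. Define*

$$\lambda'=\lambda+\frac{h}{g_\lambda+DG_\lambda h}\quad\text{on }B,\qquad\lambda'=\lambda\quad\text{off }B. \tag{2.3}$$

*Then $0\le\lambda'\le1$ and $V_{\lambda'}=V_\lambda+G_\lambda h$.*

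PROOF. Since $\|DG_\lambda h\|\le\delta/2$, the denominator has modulus at least $\delta/2$ on $B$. Hence $|\lambda'-\lambda|\le\delta$. The function $V=V_\lambda+G_\lambda h$ satisfies $(\lambda'-\lambda)(r_{\pi_1}-r_{\pi_0}+DV)=h$, so $V=V_{\lambda'}$ by Lemma 2.1. □

The set of policies with prescribed returns need not be convex, so we look for a farthest point of it instead of an extreme point. We use Edelstein's theorem [6]: *if $K$ is a nonempty closed bounded subset of a Hilbert space, the points which have a farthest point in $K$ are dense.* It takes the place of the category argument of [2]. A related variational principle is applied to bang-bang controls in [4].

THEOREM 2.4. *Let $\Gamma$ be a family of initial distributions such that each state is accessible from only finitely many members of $\Gamma$. In particular, $\Gamma$ may be any finite family. For every policy $\sigma$ there is a deterministic policy $\pi$ such that*

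$$\gamma\Psi(\pi)=\gamma\Psi(\sigma)\qquad\text{for all }\gamma\in\Gamma.$$

PROOF. Take $\pi_0,\pi_1,\lambda_0$ from Lemma 2.2. Define finite measures $\mu^\gamma_\lambda$ on $E$ by

$$\int h\,d\mu_\lambda^\gamma=\gamma\,G_\lambda h(0,\cdot).$$

Let $m$ be the product of $e^{-t}dt$ and a strictly positive distribution on $\mathbf S$. Every $\mu^\gamma_\lambda$ is absolutely continuous with respect to $m$. By (2.2),

$$|\gamma\Psi(\lambda')-\gamma\Psi(\lambda)|\le\text{const}\cdot\int|\lambda'-\lambda|\,d\mu_\lambda^\gamma .$$

Thus $\gamma\Psi(\lambda)$ depends only on the class of $\lambda$ in $L^2(m)$, and it is continuous in $\lambda$ by bounded convergence. The set

$$K=\{\lambda\in L^2(m):\ 0\le\lambda\le1,\ \ \gamma\Psi(\lambda)=\gamma\Psi(\sigma)\text{ for all }\gamma\in\Gamma\}$$

is therefore closed and bounded, and it contains $\lambda_0$. Choose $\eta\in L^2(m)$ which has a farthest point $\lambda$ in $K$. Then

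$$\int(\lambda'-\lambda)^2\,dm+2\int(\lambda'-\lambda)(\lambda-\eta)\,dm\le0,\qquad\lambda'\in K. \tag{2.4}$$

We claim that

$$\lambda(1-\lambda)g_\lambda=0\qquad m\text{-almost everywhere}. \tag{2.5}$$

If not, some $\delta>0$ and some $B$ with $m(B)>0$ satisfy the hypotheses of Lemma 2.3. We may take $B\subset[0,\infty)\times\{j\}$ for a single state $j$. Then $\mu_\lambda^\gamma(B)=0$ for all but finitely many $\gamma$. So the linear map

$$Th=\Big(\int h\,d\mu^\gamma_\lambda\Big)_{\gamma\in\Gamma},$$

defined on bounded functions vanishing off $B$, has finite-dimensional range. Let $T^+$ be a linear right inverse on that range, and put

$$s_n(t,i)=1_B(t,i)\sin nt,\qquad h_n=\tfrac12\varepsilon\,(s_n-T^+Ts_n).$$

By the Riemann–Lebesgue lemma $Ts_n\to0$, and so $\|T^+Ts_n\|\to0$. Hence $\|h_n\|\le\varepsilon$ for large $n$. Since $Th_n=0$, the policy $\lambda_n$ obtained from $h_n$ by (2.3) belongs to $K$.

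The Riemann–Lebesgue lemma also gives $G_\lambda h_n\to0$ pointwise and boundedly. The same then holds for $DG_\lambda h_n$. Consequently, on $B$,

$$\lambda_n-\lambda=\frac{\varepsilon s_n}{2g_\lambda}+o(1)\qquad\text{in }L^2(m).$$

Put $\lambda'=\lambda_n$ in (2.4). The second integral tends to $0$, while the first tends to $\frac18\varepsilon^2\int_Bg_\lambda^{-2}\,dm>0$. This contradiction proves (2.5).

Let $\pi$ be the deterministic policy given by the indicator of $\{\lambda=1\}$. By (2.5), $(\lambda-1_{\{\lambda=1\}})g_\lambda=0$ almost everywhere. So (2.2), applied to the pair $\pi,\lambda$, gives

$$\gamma\Psi(\lambda)-\gamma\Psi(\pi)=\int(\lambda-1_{\{\lambda=1\}})\,g_\lambda\,d\mu^\gamma_\pi=0,\qquad\gamma\in\Gamma.\quad\square$$

COROLLARY 2.5. (a) *If each state is accessible from only finitely many states, every return vector is that of a deterministic policy.*

(b) *If $\mathbf A$ is finite and $\Gamma$ is as in Theorem 2.4, the set of vectors $(\gamma\Psi(\pi))_{\gamma\in\Gamma}$, with $\pi$ deterministic, is compact in the product topology. Hence every upper semicontinuous function of these returns is maximized, over all policies, by a deterministic policy.*

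PROOF. For (a), let $\Gamma$ consist of the point masses.

For (b), Theorem 2.4 allows us to prove compactness for all policies instead. Let $\sigma_n$ be a sequence of policies. By (2.1) the functions $V_{\sigma_n}(\cdot,i)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $V_{\sigma_n}$ converges pointwise to some $V$, and each $\sigma_n(a\mid i,\cdot)$ has a weak-star limit $\sigma(a\mid i,\cdot)$ in $L^\infty$. Since $\mathbf A$ is finite, $\sigma$ is a policy. For each $i,a$, the functions $\sum_jq(j\mid i,a)V_{\sigma_n}(\cdot,j)$ converge pointwise and boundedly. We may therefore pass to the limit in (2.1), and obtain $V=V_\sigma$. Thus $\gamma\Psi(\sigma_n)\to\gamma\Psi(\sigma)$ for every $\gamma$ along the subsequence. □

**3. Accumulation of switching times.** In this section we construct a return vector which no piecewise constant policy attains. We first find two self-similar controls, each of which is the best response to the other. We then show that changing both together also loses. Finally we realize the pair in a finite model.

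For $\rho\in[2,3]$ let $\omega(\theta)=(-1)^n$ on $[\rho^n,\rho^{n+1})$, $n\in\mathbb Z$. For integers $b\ge0$ put

$$X_b(\theta)=\tfrac12\int_0^\theta(\theta-s)^2s^b\omega(s)\,ds,\qquad\theta>0.$$

Then $X_b(\rho\theta)=-\rho^{b+3}X_b(\theta)$. Below, $C$ denotes positive absolute constants and $C_b$ denotes constants depending only on $b$. Both may change from line to line.

LEMMA 3.1. *For every sufficiently large $b$ there are $\rho\in(2,3)$ and $\tau>1$ with the following properties. The function $\varphi(\theta)=-\tau^3X_0(\theta/\tau)$ vanishes at $1$. For $\theta=e^{-y/b}$, $y\in\mathbb R$,*

$$\omega(\theta)\varphi(\theta)\ge\frac{\theta^3}{Cb}\,d(y),\qquad\omega(\theta/\tau)X_b(\theta)\ge\frac{\theta^{b+3}}{Cb^3}\,d(y+b\log\tau), \tag{3.1}$$

*where $d(y)=\min\{1,\operatorname{dist}(y,\ell\mathbb Z)\}$ and $\ell=b\log\rho$.*

PROOF. At first let $\rho\in[2,3]$ be arbitrary. For $\theta=e^{h/b}$, the substitution $s=\theta e^{-y/b}$ gives $X_b(\theta)=b^{-3}\theta^{b+3}Z_b(h)$, where

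$$Z_b(h)=\int_0^\infty\chi_b(y)\,\omega(e^{(h-y)/b})\,dy,\qquad\chi_b(y)=\tfrac12b^2(1-e^{-y/b})^2e^{-(b+1)y/b}.$$

We have $0\le\chi_b(y)\le\chi(y):=\frac12y^2e^{-y}$, and $\chi_b\to\chi$ uniformly and in $L^1$. For $0\le h\le\ell$,

$$Z_b(h)=\int_0^h\chi_b-\sum_{n\ge0}(-1)^n\int_{h+n\ell}^{h+(n+1)\ell}\chi_b,\qquad Z_b'(h)=2\sum_{n\ge0}(-1)^n\chi_b(h+n\ell).$$

Put $Z(h)=2\int_0^h\chi-1$. Then $Z_b-Z$ and its derivative tend to $0$, uniformly in $h\in[0,\ell]$ and in $\rho$. The function $Z$ increases from $-1$ to $1$ and has a simple zero. So for large $b$ the function $Z_b$ has exactly one zero $h_b(\rho)$ in $[0,\ell]$, passes there from negative to positive values, and satisfies

$$|Z_b(h)|\ge C^{-1}\min\{1,|h-h_b(\rho)|\},\qquad0\le h\le\ell.$$

This zero is uniformly bounded, and it is continuous in $\rho$ by uniqueness. Put $\tau=\tau_b(\rho)=e^{h_b(\rho)/b}$. The second inequality in (3.1) follows by scaling, and $\tau_b\to1$ uniformly in $\rho$.

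Next consider $X_0$. The zero sets of $X_0,X_0',X_0''$ are invariant under multiplication by $\rho$, and we count zeros per period $[\theta,\rho\theta)$. The function $X_0''$ has slope $1$ on $[1,\rho]$, so it has at most one zero per period. If $X_0$ had two zeros per period, or a double zero, Rolle's theorem would give two zeros per period of $X_0'$, and then of $X_0''$. Since $X_0$ changes sign, it has exactly one zero per period, and this zero is simple.

The function $F(x)=e^{-3x}X_0(e^x)$ satisfies $F(x+\log\rho)=-F(x)$, and $F,F'$ are jointly continuous in $(x,\rho)$. By compactness $\max\{|F|,|F'|\}\ge C^{-1}$. Since the zeros of $F$ are at most $\log3$ apart, it follows that

$$|F(x)|\ge C^{-1}\operatorname{dist}(x,F^{-1}(0)). \tag{3.2}$$

Summing a geometric series gives $\int_0^1s^{k-1}\omega(s)\,ds=-T_k/k$, where $T_k=(\rho^k-1)/(\rho^k+1)$. Hence

$$2X_0(1)=-T_1+T_2-\tfrac13T_3,\qquad X_0'(1)=-T_1+\tfrac12T_2=-\frac{T_1^3}{1+T_1^2}\le-\frac1{30}.$$

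The first expression equals $1/135$ at $\rho=2$ and $-1/105$ at $\rho=3$. Since $\tau_b\to1$ uniformly, for large $b$ the intermediate value theorem gives $\rho\in(2,3)$ with $X_0(1/\tau_b(\rho))=0$. Moreover $X_0'(1/\tau_b(\rho))<0$.

For this $\rho$, the zeros of $\varphi$ are the powers of $\rho$, and $\varphi'(1)>0$. So $\varphi$ has the sign of $\omega$, and (3.2) gives the first inequality in (3.1). □

LEMMA 3.2. *Let $b$ be sufficiently large, and take $\rho,\tau,\varphi$ from Lemma 3.1. For $\xi,\zeta:(0,1)\to[-2,2]$ put*

$$L=\int_0^1|\varphi(\theta)|\,\theta^b|\xi(\theta)|\,d\theta+\int_0^1|X_b(\theta)|\,|\zeta(\theta)|\,d\theta.$$

*Then*

$$\tfrac12\iint_{0<\theta<\theta'<1}(\theta'-\theta)^2\theta^b\,|\xi(\theta)\zeta(\theta')|\,d\theta\,d\theta'\le\tfrac12L, \tag{3.3}$$

$$\Big(\int_0^1\theta^{b-1}(|\xi|+|\zeta|)\,d\theta\Big)^2\le C_bL. \tag{3.4}$$

PROOF. Assume $b\ge5$ and put $\kappa=(b+4)/b\in(1,2)$. Use the variable $y\ge0$, where $\theta=e^{-y/b}$, and define

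$$\xi_n=\int_n^{n+1}|\xi|\,dy,\qquad[\xi]^2=\sum_{n\ge0}e^{-\kappa n}\xi_n^2.$$

Define $\zeta_n$ and $[\zeta]$ in the same way.

The part of $[n,n+1]$ on which $d<\xi_n/8$ has length at most $\xi_n/4$. It therefore contributes at most $\xi_n/2$ to $\xi_n$, and so

$$\int_n^{n+1}d(y)\,|\xi|\,dy\ge\xi_n^2/16.$$

The same argument applies to $\zeta$ and any translate of $d$. Since $|d\theta|=b^{-1}\theta\,dy$ and $\theta^{b+4}=e^{-\kappa y}$, (3.1) yields

$$L\ge C^{-1}\big(b^{-2}[\xi]^2+b^{-4}[\zeta]^2\big)\ge C^{-1}b^{-3}[\xi][\zeta]. \tag{3.5}$$

For $\theta'=e^{-y'/b}>\theta$ we have $\theta'-\theta\le\theta'(y-y')/b$ and

$$\theta'^3\theta^{b+1}=(\theta\theta')^{(b+4)/2}(\theta/\theta')^{(b-2)/2}\le e^{-\kappa(y+y')/2}\,e^{-(y-y')/4}.$$

So the left side of (3.3) is at most

$$Cb^{-4}\sum_{k\ge0}(k+1)^2e^{-k/4}\sum_{n\ge0}\big(e^{-\kappa(n+k)/2}\xi_{n+k}\big)\big(e^{-\kappa n/2}\zeta_n\big)\le Cb^{-4}[\xi][\zeta].$$

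By (3.5) this is at most $CL/b$, which proves (3.3) for large $b$.

The integral in (3.4) is at most $b^{-1}\sum_ne^{-n}(\xi_n+\zeta_n)$. Since $\kappa<2$, the Schwarz inequality bounds it by $C_b([\xi]+[\zeta])$. Now (3.4) follows from (3.5). □

Fix such a $b$. Put $N=b+4$ and $k(t)=bt^{b-1}-2t^b$, so that $k(t)e^{-2t}$ is the derivative of $t^be^{-2t}$.

We now describe the model. Let $\alpha=1$ and $\mathbf A=\{-1,1\}$. The states are

$$o,\qquad c_1,\dots,c_N,\qquad x_1,x_2,x_3,\qquad x_1',x_2',x_3',\qquad z,z'.$$

The reward is $r(c_1,1)=1$, and is $0$ otherwise. The state $o$ is absorbing. Every other state is left at rate $1$, and the table gives the distribution of the next state. Here $\delta_i$ is the point mass at $i$, $\mu_1=\frac12(\delta_{c_b}+\delta_o)$ and $\mu_{-1}=\delta_{c_{b+1}}$.

| State | Distribution of the next state |
|---|---|
| $c_1$ | $\delta_o$ |
| $c_n$, $x_n$, $x_n'$ with $n\ge2$ | $\delta_{c_{n-1}}$, $\delta_{x_{n-1}}$, $\delta_{x'_{n-1}}$ respectively |
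| $x_1$, action $a$ | $\mu_a$ |
| $x_1'$ | $\frac12(\mu_1+\mu_{-1})$ |
| $z$, action $1$ | $p\,\delta_{x_3}+(1-p)\nu$ |
| $z$, action $-1$ | $p\,\delta_{x_3'}+(1-p)\nu$ |
| $z'$ | $\frac12p(\delta_{x_3}+\delta_{x_3'})+(1-p)\nu'$ |

The number $p\in(0,1)$ and the distributions $\nu,\nu'$, which will not charge $z$ or $z'$, remain to be chosen. A policy matters only through three functions of time: the probability $w(t)\in[0,1]$ of action $1$ at $c_1$, and the mean actions $u(t),v(t)\in[-1,1]$ at $x_1$ and $z$.

LEMMA 3.3. *Let $\psi$ and $P$ be polynomials of degrees at most $2$ and $N$, both vanishing at $0$. Then $p,\nu,\nu'$ can be chosen so that $\Psi(z,\sigma)-\Psi(z',\sigma)$ is a fixed positive multiple of*

$$J(w,u,v)=\int_0^\infty\Phi_v(t)u(t)W_w(t)\,dt+\int_0^\infty P(t)e^{2(1-t)}w(t)\,dt,$$

*where*

$$\Phi_v(t)=\psi(t)+\tfrac12\int_0^t(t-s)^2v(s)\,ds,\qquad W_w(t)=\int_t^\infty k(s-t)e^{2(1-s)}w(s)\,ds.$$

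PROOF. Put $U_i(t)=e^{-2t}V_\sigma(t,i)$, and let $p_{ij}(t)$ be the averaged distribution of the next state. Then $U_o=0$, and conditioning on the first jump gives

$$U_i(t)=\int_t^\infty\Big\{e^{-2s}r_\sigma(s,i)+\sum_jp_{ij}(s)U_j(s)\Big\}\,ds,\qquad i\ne o.$$

With $\beta=e^{-2}/(4\,b!)$ we obtain in turn

$$U_{c_n}(t)=\int_t^\infty\frac{(s-t)^{n-1}}{(n-1)!}e^{-2s}w(s)\,ds,\qquad(\mu_1-\mu_{-1})U=2\beta W_w,$$

$$U_{x_n}(t)-U_{x_n'}(t)=\beta\int_t^\infty\frac{(s-t)^{n-1}}{(n-1)!}u(s)W_w(s)\,ds,$$

$$\Psi(z,\sigma)-\Psi(z',\sigma)=\int_0^\infty\Big\{\tfrac12p\,v\,(U_{x_3}-U_{x_3'})+(1-p)(\nu-\nu')U\Big\}\,dt. \tag{3.6}$$

All these integrals converge absolutely, since $|W_w(t)|\le C_be^{-2t}$. By Fubini's theorem, the first term of (3.6) is $p\beta/2$ times the part of $J$ which involves $v$. Also

$$\int_0^\infty U_{c_n}\,dt=\int_0^\infty\frac{t^n}{n!}e^{-2t}w\,dt,\qquad\int_0^\infty(U_{x_n}-U_{x_n'})\,dt=\beta\int_0^\infty\frac{t^n}{n!}uW_w\,dt.$$

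So the remaining part of $J$ equals $\beta^{-1}\int_0^\infty\eta U\,dt$ for a fixed signed measure $\eta$ on $\{c_1,\dots,c_N,x_1,x_2,x_1',x_2'\}$. Choose $p$ so small that $p\eta/(2(1-p))$ has total variation at most $1$. Let $\nu$ and $\nu'$ be its positive and negative parts, each completed to a distribution by mass at $o$. Then (3.6) equals $\frac12p\beta J$. □

We can now prove the result announced in (iii).

THEOREM 3.4. *There is a finite model with $\mathbf A=\{-1,1\}$, in which the action matters at only three states, with the following property. For certain states $z,z',x_1$ and some $\rho\in(2,3)$, the difference $\Psi(z,\sigma)-\Psi(z',\sigma)$ attains its maximum over all policies, and every maximizing policy takes the action $(-1)^{n+1}$ at $x_1$, with probability one, for almost all*

$$t\in(1-\rho^{-n},\ 1-\rho^{-n-1}),\qquad n=0,1,2,\dots.$$

*In particular, some return vector is attained by no piecewise constant policy, randomized or not.*

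PROOF. Take $\rho,\tau,\varphi$ from Lemma 3.1. Let $w^*=1_{[0,1]}$. For $t<1$ let

$$u^*(t)=\omega(1-t),\qquad v^*(t)=\omega((1-t)/\tau),$$

and let $u^*=v^*=1$ afterwards. Choose $\psi(t)=-\frac12\int_0^1(t-s)^2v^*(s)\,ds$. Then $\Phi_{v^*}(t)=\varphi(1-t)$ on $[0,1)$. In particular $\psi(0)=\varphi(1)=0$, as Lemma 3.3 requires.

Given $u$ and $v$, put $\xi(\theta)=(u-u^*)(1-\theta)$ and $\zeta(\theta)=(v-v^*)(1-\theta)$, and define $L$ as in Lemma 3.2. Then

$$(\Phi_v-\Phi_{v^*})(1-\theta)=\tfrac12\int_\theta^1(\theta'-\theta)^2\zeta(\theta')\,d\theta',\qquad0<\theta<1. \tag{3.7}$$

We first keep $w=w^*$. By the choice of $k$, the function $W_{w^*}(t)$ equals $(1-t)^b$ for $t\le1$ and $0$ for $t>1$. Hence, for any $P$,

$$J(w^*,u,v)-J(w^*,u^*,v^*)=\int_0^1\varphi\,\theta^b\xi\,d\theta+\int_0^1X_b\,\zeta\,d\theta+\tfrac12\iint_{0<\theta<\theta'<1}(\theta'-\theta)^2\theta^b\xi(\theta)\zeta(\theta')\,d\theta\,d\theta'.$$

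By (3.1), and because $|u|,|v|\le1$, we have $\varphi\xi\le0$ and $X_b\zeta\le0$. So the first two terms add up to $-L$, and (3.3) gives

$$J(w^*,u,v)\le J(w^*,u^*,v^*)-\tfrac12L. \tag{3.8}$$

It remains to choose $P$ so that no change of $w$ can recover this loss. By Fubini's theorem,

$$J(w,u,v)=\int_0^\infty(P+H_{u,v})(t)\,e^{2(1-t)}w(t)\,dt,\qquad H_{u,v}(t)=\int_0^tk(t-s)\Phi_v(s)u(s)\,ds.$$

Since $|\Phi_v(s)|\le C(1+s^3)$, we have, uniformly in $u$ and $v$,

$$|H_{u,v}(t)|\le C_b(t+t^N)\quad(t\ge0),\qquad|H_{u,v}'(t)|\le C_b\quad(0\le t\le2). \tag{3.9}$$

Let $\Delta=H_{u,v}(1)-H_{u^*,v^*}(1)$. Write $\Phi_vu-\Phi_{v^*}u^*=\Phi_v(u-u^*)+(\Phi_v-\Phi_{v^*})u^*$, and use (3.7) together with the bound $|k(\theta)|\le(b+2)\theta^{b-1}$ on $[0,1]$. This gives

$$|\Delta|\le C_b\int_0^1\theta^{b-1}(|\xi|+|\zeta|)\,d\theta .$$

By (3.4), $\Delta^2\le C_bL$. None of these constants depends on $P$.

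Now take

$$P(t)=-H_{u^*,v^*}(1)\,t+\Lambda(t-t^N),$$

and put $g=P+H_{u,v}$, so that $g(1)=\Delta$. Fix $t_0\in(0,1)$ with $Nt_0^{N-1}\ge3$. By (3.9), if $\Lambda$ is large enough then for all $u,v$

$$g>0\ \text{ on }(0,t_0],\qquad g'\le-\Lambda\ \text{ on }[t_0,2],\qquad g<0\ \text{ on }[2,\infty).$$

The difference $w-w^*$ lies in $[-1,0]$ before time $1$ and in $[0,1]$ afterwards. So $g\,(w-w^*)$ is nonpositive outside $[t_0,2]$, and is at most $(|\Delta|-\Lambda|t-1|)^+$ inside. Therefore

$$J(w,u,v)-J(w^*,u,v)\le e^2\Delta^2/\Lambda\le\tfrac14L,$$

after enlarging $\Lambda$ once more. Together with (3.8) this gives, for every policy,

$$J(w,u,v)\le J(w^*,u^*,v^*)-\tfrac14L.$$

Choose the model by Lemma 3.3. The maximum is attained at $(w^*,u^*,v^*)$, and every maximizer has $L=0$. Since $\varphi\ne0$ almost everywhere, every maximizer has $u=u^*$ almost everywhere on $(0,1)$. □

We do not know whether every return vector of a finite model can be attained with only countably many switching times.

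**4. Further results.** We show that the restrictions on the transition graph and on the number of rewards cannot be dropped, and then extend Theorem 2.4 to Borel spaces.

THEOREM 4.1. *For a directed graph on $\mathbf S$ the following are equivalent.*

(a) *In every model whose jumps follow edges of the graph, every return vector is that of a deterministic policy.*

(b) *Each vertex can be reached from only finitely many vertices.*

PROOF. By Corollary 2.5, (b) implies (a). Suppose (b) fails. Then either some vertex $i_0$ receives edges from infinitely many other vertices $i_1,i_2,\dots$, or, by König's lemma, there is a path $\cdots\to i_2\to i_1\to i_0$ of distinct vertices.

In the first case let $i_n$ jump to $i_0$ at rate $1/n$. In the second let it jump to $i_{n-1}$ at rate $1$. Let all other states, including $i_0$, be absorbing. Take $\mathbf A=\{0,1\}$ and $r(i_0,a)=a$, with no reward elsewhere. Let $w(t)$ be the probability of action $1$ at $i_0$, and let $\hat w$ be its Laplace transform. In the two cases respectively,

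$$\Psi(i_0)-\Psi(i_n)=\hat w(\alpha+1/n)\quad(n\ge1),\qquad\Psi(i_n)-\Psi(i_{n+1})=\frac{(-1)^n}{n!}\hat w^{(n)}(\alpha+1)\quad(n\ge0).$$

Since $\hat w$ is analytic in the open right half-plane, the return vector determines $\hat w$, and hence determines $w$ almost everywhere. So no deterministic policy has the return vector of $w\equiv\frac12$. □

THEOREM 4.2. *There is a model with four states, two actions and two reward functions $r,r'$ in which some pair of return vectors $(\Psi(\sigma),\Psi'(\sigma))$ is attained by no deterministic policy.*

PROOF. Let $\alpha=1$, $\mathbf S=\{0,1,2,3\}$ and $\mathbf A=\{0,1\}$. The only jumps are $1\to0$ at rate $a$, $2\to1$ at rate $2$, and $3\to0$ at rate $1$. Let $r(0,a)=a$ and $r'(1,a)=1$, all other rewards being $0$. Let $w(t)$ and $u(t)$ be the probabilities of action $1$ at states $0$ and $1$, and put $U(t)=\int_0^tu$.

We have $\Psi(0)=\int_0^\infty e^{-t}w\,dt$ and $\Psi(0)-\Psi(3)=\int_0^\infty e^{-2t}w\,dt$. Up to null sets, $w^*=1_{(2,\infty)}$ is the only maximizer of $\int_0^\infty e^{-t}(e^{-2}-e^{-t})w\,dt$. Hence the return vector reveals whether $w=w^*$.

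Suppose that $w=w^*$, and put $Y(s)=\int_{\max(s,2)}^\infty e^{-t-U(t)}dt$. Then

$$\Psi(0)-\Psi(1)=Y(0),\qquad\Psi(0)-\Psi(2)=\tfrac13e^{-6}+2\int_0^\infty e^{-2s+U(s)}Y(s)\,ds,\qquad\Psi'(1)=\int_0^\infty e^{-s-U(s)}ds.$$

So the pair of return vectors determines

$$\Theta(U)=\int_0^\infty\Big\{e^{-2s+U(s)}\frac{Y(s)}{Y(0)}+e^{-s-U(s)}\Big\}\,ds.$$

By the Arzelà–Ascoli theorem and dominated convergence, $\Theta$ has a minimizer. It suffices to show that no minimizer is deterministic.

Let $U$ be a minimizer. Since $Y(s)\le Y(0)$, comparison with the function $s/2$ gives $\Theta(U)\le4/3$. If $U(2)$ were $0$ or $2$, we would have

$$\Theta(U)\ge\int_0^2(e^{-s}+e^{-2s})\,ds=\tfrac32-e^{-2}-\tfrac12e^{-4}>\tfrac43.$$

Thus $0<U(2)<2$.

Changing $U$ on $(0,2)$ affects only the integral over $(0,2)$, where the integrand is $2e^{-3s/2}\cosh(U(s)-s/2)$. Given $U(2)$, the value $U(s)$ must lie between $\max\{0,U(2)-2+s\}$ and $\min\{s,U(2)\}$. The point of this interval nearest to $s/2$ is a continuous piecewise linear function of $s$ with slopes in $\{0,\frac12,1\}$. It is therefore admissible, and it is the unique pointwise minimizer. It equals $s/2$ for small $s$, so $u=\frac12$ almost everywhere near $0$. □

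THEOREM 4.3. *Let $\mathbf S$ and $\mathbf A$ be standard Borel spaces, $q$ a conservative Borel rate kernel with total jump rates at most $M$, and $r$ a bounded Borel function. For every Borel policy $\sigma$ and every finite family $\Gamma$ of initial distributions, there is a deterministic Borel policy $\pi$ with $\gamma\Psi(\pi)=\gamma\Psi(\sigma)$ for all $\gamma\in\Gamma$.*

PROOF. Read the sums in Section 2 as integrals. Only two choices have to be made differently.

In Lemma 2.2, the actions at which the function is at most its mean form a set of positive $\sigma(\cdot\mid i,t)$-probability, and so do those at which it is at least its mean. A Borel set all of whose sections have positive measure under a Borel probability kernel contains the graph of a Borel map [1]. This supplies $\pi_0$ and $\pi_1$.

In Theorem 2.4 take $m=\sum_{\gamma\in\Gamma}\mu^\gamma_{1/2}$. By (2.1),

$$G_\lambda=\sum_{n\ge0}\{R(M+Q_\lambda)\}^nR,$$

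and $0\le M+Q_\lambda\le2(M+Q_{1/2})$ as kernels. Comparing the series term by term shows that every $\mu_\lambda^\gamma$ is absolutely continuous with respect to $m$. The time marginal of $m$ is a multiple of $e^{-\alpha t}dt$, so the Riemann–Lebesgue lemma applies as before. Since $\Gamma$ is finite, $T$ has finite-dimensional range without confining $B$ to one state. The rest of the proof is unchanged. □
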